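\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tp}{{\otimes}}

\title{A Short Proof of Implicit Rank Minimization\\ in Tensor Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor factorization is a non-linear model in which implicit regularization can be analyzed rigorously.
Razin, Maman and Cohen showed that, under the Huber loss, gradient flow from small initialization stays close to a trajectory of rank one tensors.
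We give a short, self-contained proof of their theorem, including its bound on the initialization scale.
A change of variables turns the escape from the origin into a comparison between blow-up times of one polynomial differential equation.
A concavity estimate settles the comparison, and continuity of the flow does the rest.
The same argument removes the theorem's restriction on distance from the origin, and covers Gaussian initialization.
\end{abstract}

\section{Introduction}\label{sec:intro}

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is obtained.
The preference it shows is called \emph{implicit regularization}.
In matrix factorization with small initialization this preference is, under suitable conditions, for low rank \citep{li2021}.
It is natural to ask for a similar statement about tensor factorization, which corresponds to a neural network with multiplicative non-linearity.

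The first such statement is the main theorem of \citet[Theorem~2]{razin2021}.
It says that however many components a factorization has, if one of them leads at initialization and the initialization is small, then the learned tensor shadows that of a one-component factorization.
The original proof rests on a characterization of how component norms evolve, together with fifteen lemmas.
It integrates differential inequalities for the individual components, and then carries explicit smoothness constants through a case analysis.

In this paper we derive the theorem from two short lemmas.
Near the origin, all components solve the same homogeneous differential equation, independently of one another.
Solutions of this equation may blow up in finite time, whereas gradient flow over a non-negative objective cannot.
The factorization must therefore leave the vicinity of the origin by the earliest blow-up time.
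Up to that time, any component that blows up later grows by a bounded factor, and by homogeneity this factor does not depend on the initialization scale.
Thus only one component is large at the exit, and the theorem follows from continuous dependence on initial conditions.

The original assumptions on initialization serve only to ensure that the earliest blow-up time belongs to a single component.
For $R$ Gaussian components this happens with probability at least $1-2^{-R}$, so the theorem extends to that case.

\medskip

Section~\ref{sec:tf} sets up the model, and Section~\ref{sec:dyn} gives the two lemmas.
Section~\ref{sec:rank} states the theorem, the bound on initialization scale, and the Gaussian extension.
Section~\ref{sec:related} discusses earlier work and the ideas we take from it, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in Appendix~\ref{app:proofs}.

\section{Tensor Factorization}\label{sec:tf}

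Fix an order $N\geq3$, dimensions $d_1,\ldots,d_N$, and observations $\{y_I\in\R\}_{I\in\Omega}$, where $\Omega$ is a non-empty set of index tuples.
Norms are Euclidean (Frobenius) unless noted otherwise.
The tensor completion loss with Huber transition point $\delta_h>0$ is
\[
\LL(\W):=\frac{1}{|\Omega|}\sum_{I\in\Omega}\ell_h([\W]_I-y_I),
\qquad
\ell_h(z):=\begin{cases}\frac12z^2, & |z|<\delta_h,\\ \delta_h(|z|-\frac12\delta_h), & \text{otherwise.}\end{cases}
\]
The derivative $\ell_h'$ clips its argument to $[-\delta_h,\delta_h]$, so $\nabla\LL$ is $1$-Lipschitz and $\|\nabla\LL\|\leq\delta_h$.

A \emph{component} is a tuple $u=(u^1,\ldots,u^N)$ in $V:=\R^{d_1}\times\cdots\times\R^{d_N}$.
It is \emph{balanced} if $\|u^1\|=\cdots=\|u^N\|$.
Write $\tp u:=u^1\otimes\cdots\otimes u^N$, and let $|u|:=\|u\|/\sqrt N$ be the root mean square of the norms $\|u^n\|$.
By the AM--GM inequality,
\begin{equation}\label{eq:amgm}
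\|\tp u\|=\prod\nolimits_{n=1}^N\|u^n\|\leq|u|^N,\quad\text{with equality if $u$ is balanced.}
\end{equation}
An $R$-component factorization has weights $\theta=(w_1,\ldots,w_R)\in V^R$ and \emph{end tensor} $E(\theta):=\sum_{r=1}^R\tp w_r$.
It is trained by \emph{gradient flow}:
\begin{equation}\label{eq:gf}
\dot\theta(t)=-\nabla\phi(\theta(t)),\qquad\phi:=\LL\circ E.
\end{equation}
We set $\W_e(t):=E(\theta(t))$.
A \emph{balanced rank one trajectory} is a curve of end tensors obtained in this way with $R=1$ and a balanced initialization.

\section{Dynamical Characterization}\label{sec:dyn}

We begin with two standard properties of gradient flow.

\begin{lemma}\label{lem:flow}
From any initialization, Equation~\eqref{eq:gf} has a unique solution, defined for all $t\geq0$.
Along it, the differences $\|w_r^n\|^2-\|w_r^{n'}\|^2$ are constant.
\end{lemma}

\begin{proof}[Proof sketch (for proof see Subappendix~\ref{app:flow})]
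The initial loss bounds $\int\|\dot\theta\|^2$, which excludes blow-up.
The derivative of $\|w_r^n\|^2$ does not depend on~$n$.
\end{proof}

The following assumption of \citet{razin2021} is in force from here on.

\begin{assumption}\label{as:huber}
$\delta_h<\min_{I\in\Omega}|y_I|$.
\end{assumption}

Fix any $\rho\in(0,\min_{I\in\Omega}|y_I|-\delta_h)$, and call $\Sp:=\{\W:\|\W\|=\rho\}$ the \emph{reference sphere}.
If $\|\W\|\leq\rho$, then $\ell_h'([\W]_I-y_I)=-\delta_h\operatorname{sign}(y_I)$ for all $I\in\Omega$.
Hence $-\nabla\LL$ is constant inside~$\Sp$, with value $\G:=-\nabla\LL(0)\neq0$.
While the end tensor is inside~$\Sp$, every component $w_r$ therefore solves
\begin{equation}\label{eq:free}
\dot u=\nabla f(u),\qquad f(u):=\langle\G,\tp u\rangle.
\end{equation}
The polynomial $f$ is homogeneous of degree~$N$.
For $u\neq0$ we let $\gamma(u):=f(u)/|u|^N$, which is at most $\|\G\|$ by Equation~\eqref{eq:amgm}.

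\begin{definition}
The \emph{blow-up time} of $a\in V$ is the largest $b(a)\in(0,\infty]$ such that Equation~\eqref{eq:free} has a solution on $[0,b(a))$ with $u(0)=a$.
\end{definition}

\begin{lemma}\label{lem:blowup}
Let $u(s)$ solve Equation~\eqref{eq:free} with $u(0)=a\neq0$.
For $0\leq s<b(a)$,
\begin{equation}\label{eq:lines}
|a|^{2-N}-(N-2)\|\G\|s\;\leq\;|u(s)|^{2-N}\;\leq\;|a|^{2-N}-(N-2)\gamma(a)s.
\end{equation}
Consequently,
\[
b(a)\geq\frac{|a|^{2-N}}{(N-2)\|\G\|},
\qquad\text{and if $\gamma(a)>0$ then}\qquad
b(a)\leq\frac{|a|^{2-N}}{(N-2)\gamma(a)}.
\]
\end{lemma}

\begin{proof}[Proof sketch (for proof see Subappendix~\ref{app:blowup})]
The function $|u|^{2-N}$ is concave, with slope $-(N-2)\gamma(u)$.
Blow-up occurs when it reaches zero.
\end{proof}

\section{Implicit Tensor Rank Minimization}\label{sec:rank}

Fix $a_1,\ldots,a_R\in V$, and start gradient flow at $\theta(0)=\alpha\cdot(a_1,\ldots,a_R)$, where $\alpha>0$ is the \emph{initialization scale}.
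In our notation, and with the leading component numbered first, the remaining assumptions of \citet{razin2021} read as follows.

\begin{assumption}\label{as:balance}
The components $a_1,\ldots,a_R$ are balanced.
\end{assumption}

\begin{assumption}\label{as:lead}
$a_1\neq0$, $\gamma(a_1)>0$, and $|a_1|>|a_r|\cdot(\|\G\|/\gamma(a_1))^{1/(N-2)}$ for all $r\geq2$.
\end{assumption}

Under Assumption~\ref{as:lead}, Lemma~\ref{lem:blowup} shows that $b(a_1)$ is finite, and that for $r\geq2$ with $a_r\neq0$,
\[
b(a_1)\leq\frac{|a_1|^{2-N}}{(N-2)\gamma(a_1)}<\frac{|a_r|^{2-N}}{(N-2)\|\G\|}\leq b(a_r).
\]
Since $b(0)=\infty$, we obtain the only property of the initialization that we need:
\begin{equation}\label{eq:first}
b(a_1)<\infty\qquad\text{and}\qquad b(a_1)<b(a_r)\ \text{ for all }r\geq2.
\end{equation}

Let $T_0:=\inf\{t\geq0:\W_e(t)\in\Sp\}$, with $\inf\emptyset=\infty$.
When $T_0$ is finite, define the time-shifted trajectory $\overline\W_e(t):=\W_e(T_0+t)$.

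\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:huber}, \ref{as:balance} and~\ref{as:lead} hold, or more generally that Assumption~\ref{as:huber} and Equation~\eqref{eq:first} do.
Let $T>0$ and $\epsilon\in(0,1)$.
For all sufficiently small~$\alpha$:
(i)~$T_0<\infty$; and
(ii)~some balanced rank one trajectory $\W_1(t)$ with $\W_1(0)\in\Sp$ satisfies $\|\overline\W_e(t)-\W_1(t)\|\leq\epsilon$ for all $t\in[0,T]$.
\end{theorem}

\begin{proof}[Proof sketch (for proof see Subappendix~\ref{app:main})]
Let $u_r$ solve Equation~\eqref{eq:free} from~$a_r$.
Until time $T_0$ we have $w_r(t)=\alpha u_r(\alpha^{N-2}t)$, which forces $\alpha^{N-2}T_0\leq b(a_1)$.
The curves $u_2,\ldots,u_R$ are bounded on $[0,b(a_1)]$, so $w_2(T_0),\ldots,w_R(T_0)$ are $\OO(\alpha)$.
Thus $\theta(T_0)$ is within $\OO(\alpha)$ of weights that generate a balanced rank one trajectory, and continuity of the flow applies.
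\end{proof}

Theorem~\ref{thm:main} contains Theorem~2 of \citet{razin2021}, in which the approximation is guaranteed only until $t\geq T$ or $\|\overline\W_e(t)\|\geq D$, for a prescribed $D>0$.
For that formulation they also show that a scale of order $\epsilon D^{-1}\exp(-\OO(D^2T))$ is small enough.
We recover this by using Gr\"onwall's inequality in place of continuity.

\begin{proposition}\label{prop:scale}
In the setting of Theorem~\ref{thm:main}, let $D>0$ and
\[
B:=\sqrt N\,(\max\{D,\rho\}+1)^{1/N}+1,\qquad\beta:=N(B^{2N-2}+\delta_hB^{N-2}).
\]
Let $C$ be the constant of Equation~\eqref{eq:close}, which does not depend on $\alpha$, $D$, $T$ or~$\epsilon$.
If
\begin{equation}\label{eq:scale}
\alpha^N\|E(a_1,\ldots,a_R)\|<\rho\qquad\text{and}\qquad\sqrt N B^{N-1}e^{\beta T}C\alpha<\epsilon,
\end{equation}
then (i) holds, and the bound in (ii) holds at least until $t\geq T$ or $\|\overline\W_e(t)\|\geq D$.
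\end{proposition}

\begin{proof}[Proof sketch (for proof see Subappendix~\ref{app:scale})]
On the ball of radius $B$, the field $\nabla\phi$ is $\beta$-Lipschitz.
The resulting error bound keeps both curves of weights inside that ball.
\end{proof}

For $D\geq1$ we have $B^{N-1}=\OO(D)$ and $\beta=\OO(D^2)$, which gives the stated order.
In fact, Equation~\eqref{eq:scale} admits every $\alpha$ allowed by the explicit constants of \citet{razin2021}; see Subappendix~\ref{app:scale}.

Unlike Assumption~\ref{as:balance}, Equation~\eqref{eq:first} is typical of random weights.

\begin{corollary}\label{cor:gauss}
Under Assumption~\ref{as:huber}, let the entries of $a_1,\ldots,a_R$ be independent standard Gaussians.
With probability at least $1-2^{-R}$, Equation~\eqref{eq:first} holds after renumbering the components, so Theorem~\ref{thm:main} and Proposition~\ref{prop:scale} apply.
\end{corollary}

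\begin{proof}[Proof sketch (for proof see Subappendix~\ref{app:gauss})]
Each blow-up time is finite with probability at least $1/2$.
By homogeneity, finite ties have probability zero.
\end{proof}

\section{Related Work}\label{sec:related}

The theorem is due to \citet{razin2021} (see also \citealp{razin2024}), who extended results of \citet{li2021} from matrices to tensors.
We know of no other proof of it.
We keep their division into two stages, their observation that the Huber gradient is constant near the origin, their choice of comparison trajectory, and their use of Gr\"onwall's inequality for the explicit scale.
The conservation law in Lemma~\ref{lem:flow} is their Lemma~1.
For balanced components, Equation~\eqref{eq:lines} restates their norm bounds, and the concavity behind it is equivalent to their monotonicity lemma.
Our derivation of it is the classical concavity method of \citet{levine1973}.

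The savings come from three places.
First, Lemma~\ref{lem:blowup} concerns one autonomous equation and a single norm, so it needs no analysis of component norms under the coupled flow, and non-vanishing follows at once from uniqueness.
Second, global existence and rescaling yield the escape from the origin and the smallness of the other components in the same step.
Third, global existence lets compactness finish Theorem~\ref{thm:main}, with no smoothness constants and no case analysis.

Rescaling and blow-up times appear in other studies of small initialization.
\citet{kumar2025a} use the same change of variables for homogeneous networks, and call $f$ the neural correlation function.
\citet{kumar2025b} bound blow-up times and follow the flow past the origin, under a non-degeneracy condition on the limiting direction.
\citet{kumar2025c} consider sums of homogeneous functions of separate variables.
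\citet{kunin2025} model training as a competition among dormant neurons to activate first.
For fully observed targets, \citet{ge2021} establish deflation for a modified flow on orthogonal tensors, and \citet{yarotsky2026} describe the whole limiting trajectory for diagonal tensors under the squared loss.
The latter work orders learning events by blow-up times that are almost surely distinct under Gaussian initialization, and is the closest precedent for Corollary~\ref{cor:gauss}.
Our proofs invoke none of these results.

\section{Conclusion}\label{sec:conclusion}

Under the Huber loss, tensor factorization begins along a rank one trajectory because one component has the earliest blow-up time.
This gives a short proof of the theorem of \citet{razin2021}, with a weaker hypothesis and a stronger conclusion.
The argument relies on the loss being exactly affine near the origin, and covers only the first component to be learned.
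Finding an equally short treatment of the squared loss, or of later components, is a natural next step.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\subsection{Notations and Standard Facts}

We write $\Phi_t(\theta)$ for the solution of Equation~\eqref{eq:gf} at time $t$ when started from~$\theta$.
We use the following textbook facts about a locally Lipschitz vector field on a Euclidean space \citep[Chapters~2 and~6]{teschl2012}.
Each point lies on a unique maximal solution.
If that solution ends at a finite time, its norm tends to infinity there.
As a function of time and initial point, the solution has an open domain and is continuous.
Finally (Gr\"onwall), if two solutions remain during $[0,t]$ in a set where the field is $\beta$-Lipschitz, their distance grows by a factor of at most $e^{\beta t}$.

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

The field $\nabla\phi$ is locally Lipschitz, because $E$ is polynomial and $\nabla\LL$ is Lipschitz.
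Since $\phi\geq0$,
\[
\|\theta(t)-\theta(0)\|^2\leq t\int_0^t\|\dot\theta\|^2=t\,\big(\phi(\theta(0))-\phi(\theta(t))\big)\leq t\,\phi(\theta(0)),
\]
so the solution cannot end at a finite time.
As $\tp w_r$ is linear in $w_r^n$,
\[
\tfrac{d}{dt}\|w_r^n\|^2=-2\langle w_r^n,\nabla_{w_r^n}\phi\rangle=-2\langle\nabla\LL(\W_e),\tp w_r\rangle,
\]
which is the same for every~$n$.
\qed

\subsection{Proof of Lemma~\ref{lem:blowup}}\label{app:blowup}

The origin is an equilibrium, so by uniqueness $x:=|u|$ never vanishes.
Euler's identity gives $Nx\dot x=\langle u,\dot u\rangle=Nf(u)$.
Differentiating $x\dot x=f(u)$ and applying Cauchy--Schwarz,
\[
x\ddot x+\dot x^2=\|\dot u\|^2\geq\frac{\langle u,\dot u\rangle^2}{\|u\|^2}=N\dot x^2.
\]
Hence $q:=x^{2-N}$ satisfies
\[
\dot q=-(N-2)\gamma(u)\geq-(N-2)\|\G\|,
\qquad
\ddot q=(N-2)x^{-N}\big((N-1)\dot x^2-x\ddot x\big)\leq0.
\]
The first inequality gives the lower bound in Equation~\eqref{eq:lines}.
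The second puts $q$ below its tangent at~$0$, which is the upper bound.
If $b(a)<\infty$ then $q(s)\to0$ as $s\uparrow b(a)$, which yields the lower bound on $b(a)$.
The upper bound on $b(a)$ holds because $q>0$ on $[0,b(a))$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We saw in Section~\ref{sec:rank} that Assumption~\ref{as:lead} implies Equation~\eqref{eq:first}.
Let $u_r$ solve Equation~\eqref{eq:free} with $u_r(0)=a_r$, and set
\[
\kappa:=\max_{r\geq2}\ \max_{0\leq s\leq b(a_1)}|u_r(s)|,
\qquad
\Delta:=\max_{n,n'}\big(\|a_1^n\|^2-\|a_1^{n'}\|^2\big),
\]
with $\kappa:=0$ if $R=1$.
Neither quantity depends on~$\alpha$.
Equation~\eqref{eq:first} ensures that $\kappa$ is finite, and $\Delta=0$ under Assumption~\ref{as:balance}.

\subsubsection{Stage I: Reaching the Reference Sphere}

Take $\alpha$ small enough that $\|\W_e(0)\|=\alpha^N\|E(a_1,\ldots,a_R)\|<\rho$.
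By Lemma~\ref{lem:flow}, each $w_r$ is defined on all of $[0,T_0)$, where it solves Equation~\eqref{eq:free}.
Since $\nabla f$ is homogeneous of degree $N-1$, the curve $s\mapsto\alpha^{-1}w_r(\alpha^{2-N}s)$ solves the same equation on $[0,\alpha^{N-2}T_0)$.
It starts at $a_r$, so it equals~$u_r$ there.
Taking $r=1$ gives $\alpha^{N-2}T_0\leq b(a_1)<\infty$, which proves~(i).
Taking $r\geq2$ then gives
\begin{equation}\label{eq:small}
|w_r(T_0)|=\alpha\,|u_r(\alpha^{N-2}T_0)|\leq\kappa\alpha.
\end{equation}

\subsubsection{Stage II: Following a Rank One Trajectory}

Let $m:=\|\tp w_1(T_0)\|^{1/N}$ be the geometric mean of the norms $\|w_1^n(T_0)\|$.
It lies between the smallest and the largest of them, so Lemma~\ref{lem:flow} gives $\big|\|w_1^n(T_0)\|^2-m^2\big|\leq\Delta\alpha^2$.
Since $\|\W_e(T_0)\|=\rho$, Equations~\eqref{eq:amgm} and~\eqref{eq:small} give $|m^N-\rho|\leq R(\kappa\alpha)^N$.
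Using $|y-z|^k\leq|y^k-z^k|$ for $y,z\geq0$ and $k\in\{2,N\}$, we get
\[
\big|\|w_1^n(T_0)\|-\rho^{1/N}\big|\leq(\sqrt\Delta+\sqrt R\,\kappa)\,\alpha,\qquad n=1,\ldots,N.
\]
Let $v^n$ be a vector of norm $\rho^{1/N}$ nearest to $w_1^n(T_0)$, and put $\tilde\theta:=(v,0,\ldots,0)\in V^R$.
Then
\begin{equation}\label{eq:close}
\|\theta(T_0)-\tilde\theta\|\leq C\alpha,
\qquad
C:=\big(N(\sqrt\Delta+\sqrt R\,\kappa)^2+NR\kappa^2\big)^{1/2}.
\end{equation}

A zero component has zero gradient and adds nothing to the end tensor.
So by uniqueness, $\Phi_t(\tilde\theta)$ is the one-component flow from~$v$, padded with zeros.
Hence $\W_1(t):=E(\Phi_t(\tilde\theta))$ is a balanced rank one trajectory with $\W_1(0)\in\Sp$, while $\overline\W_e(t)=E(\Phi_t(\theta(T_0)))$.

When $C\alpha\leq1$, both $\theta(T_0)$ and $\tilde\theta$ lie in the ball $K:=\{\theta:\|\theta\|\leq\sqrt N\rho^{1/N}+1\}$, which does not depend on~$\alpha$.
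The map $(t,\theta)\mapsto E(\Phi_t(\theta))$ is defined on the compact set $[0,T]\times K$ by Lemma~\ref{lem:flow}, and is thus uniformly continuous there.
Together with Equation~\eqref{eq:close}, this proves~(ii) for all sufficiently small~$\alpha$.
\qed

\subsection{Proof of Proposition~\ref{prop:scale}}\label{app:scale}

The first condition in Equation~\eqref{eq:scale} is all that was used to obtain (i) and Equation~\eqref{eq:close}.
We keep the same $\tilde\theta$ and $\W_1$.

Group the weights by mode, as $\theta^n:=(w_1^n,\ldots,w_R^n)$.
The map $E$ is multilinear in $\theta^1,\ldots,\theta^N$, and $\|E(\theta)\|\leq\sum_r\prod_n\|w_r^n\|\leq\prod_n\|\theta^n\|$ by Cauchy--Schwarz.
Any increment $h$ satisfies $\sum_n\|h^n\|\leq\sqrt N\|h\|$.
So on the ball $\{\|\theta\|\leq B\}$, the product rule bounds the operator norms of the first two derivatives:
\[
\|E'\|\leq\sqrt NB^{N-1},\qquad\|E''\|\leq NB^{N-2}.
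\]
Since $\nabla\LL$ is $1$-Lipschitz and bounded by $\delta_h$, the field $\nabla\phi=(E')^\top\nabla\LL(E)$ is $\beta$-Lipschitz on this ball.

Let $t_*:=\min\{T,\inf\{t\geq0:\|\overline\W_e(t)\|\geq D\}\}$, so that $\|\overline\W_e\|\leq\max\{D,\rho\}$ on $[0,t_*]$.
The curves $\theta(T_0+t)$ and $\Phi_t(\tilde\theta)$ start in the interior of the ball, as $\|\tilde\theta\|<B-1$ and $C\alpha<1$.
Suppose both remain in the ball up to some time $t\leq t_*$.
Gr\"onwall's inequality and Equation~\eqref{eq:scale} give
\begin{equation}\label{eq:gronwall}
\begin{aligned}
\|\theta(T_0+t)-\Phi_t(\tilde\theta)\|&\leq e^{\beta T}C\alpha<1,\\
\|\overline\W_e(t)-\W_1(t)\|&\leq\sqrt NB^{N-1}e^{\beta T}C\alpha<\epsilon.
\end{aligned}
\end{equation}
In particular, $\|\W_1(t)\|<\max\{D,\rho\}+1$.
The first component of $\Phi_t(\tilde\theta)$ is balanced and the others vanish, so $\|\Phi_t(\tilde\theta)\|=\sqrt N\|\W_1(t)\|^{1/N}<B-1$, and hence $\|\theta(T_0+t)\|<B$.
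Thus neither curve can reach the boundary of the ball by time $t_*$, and Equation~\eqref{eq:gronwall} holds on all of $[0,t_*]$.
\qed

\paragraph{Comparison with the original constants.}
Under Assumptions~\ref{as:balance} and~\ref{as:lead} we have $C=\sqrt{2NR}\,\kappa$.
If $a_r=0$ for all $r\geq2$ then $C=0$.
Otherwise, Lemma~\ref{lem:blowup} gives
\[
\kappa\leq\kappa_0:=\Big(\big(\max\nolimits_{r\geq2}|a_r|\big)^{2-N}-|a_1|^{2-N}\|\G\|/\gamma(a_1)\Big)^{-1/(N-2)}.
\]
In our notation, the requirement that \citet{razin2021} place on $\alpha$ implies
\[
R\,\alpha^N\max\nolimits_r|a_r|^N<\rho
\qquad\text{and}\qquad
\sqrt2\,RNB^{N-1}e^{R\beta T}\kappa_0\,\alpha<\epsilon.
\]
These two inequalities imply the two in Equation~\eqref{eq:scale}.

\subsection{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

The polynomial $f$ is non-zero, and changes sign when $u^1$ is negated.
Hence the events $f(a_r)>0$, which are independent, each have probability $1/2$.
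By Lemma~\ref{lem:blowup}, some $b(a_r)$ is finite with probability at least $1-2^{-R}$.

It remains to exclude ties.
The function $b$ is positive, and it is measurable because the domain of a flow is open.
The rescaling of Stage~I shows that $b(\lambda a)=\lambda^{2-N}b(a)$ for $\lambda>0$.
Fix $r\neq r'$, and condition on $a_{r'}$ and on $a_r/\|a_r\|$.
Then $b(a_r)=b(a_{r'})<\infty$ holds for at most one value of $\|a_r\|$, whose conditional law has a density.
So the finite blow-up times are almost surely distinct, and we number the component with the smallest one first.
\qed

\end{document}
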